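# Exact Reconstruction by ℓ^p Minimization from Order pK log(N/K) Random Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chartrand observed numerically that $\ell^p$ minimization with $p<1$ reconstructs sparse signals from fewer random Fourier coefficients than $\ell^1$ minimization does. We prove that, for global minimizers and random supports, the number of coefficients needed is proportional to $p$, up to absolute constants. Fix $p\in(0,1]$, and let the sparsity $K\to\infty$ with $K\le N/\log N$, where $N$ is the signal length. With probability tending to one, $C_0pK\log(N/K)$ random coefficients give exact and stable reconstruction of every signal on a randomly chosen support. For Gaussian amplitudes and $\log N\le K\le N^{1-\rho}$, with $\rho>0$ fixed, $c_0pK\log(N/K)$ coefficients do not suffice. The main tool is an inverse theorem for sparse Fourier sums that are small on a large set.

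**Index Terms**—Anticoncentration, compressed sensing, nonconvex optimization, partial Fourier matrices, signal reconstruction.

## I. INTRODUCTION

COMPRESSED sensing [1], [2] began with a theorem about Fourier measurements. Let $x\in\mathbb C^N$ have $K$ nonzero entries, and let $\Phi x$ list its Fourier coefficients at $M$ random frequencies. Candès, Romberg, and Tao [1] showed that if $M\ge CK\log N$, then with high probability $x$ is the solution of

$$\min_u\|u\|_1,\quad\text{subject to }\Phi u=\Phi x.\tag{1}$$

Chartrand [3] proposed solving instead

$$\min_u\|u\|_p,\quad\text{subject to }\Phi u=\Phi x,\tag{2}$$

where $0<p<1$ and $\|u\|_p^p=\sum_j|u_j|^p$. His one-dimensional experiments used random frequencies, a random support, and complex Gaussian amplitudes. They needed markedly fewer measurements than (1), and he suggested that taking $p<1$ lowers the constant $C$.

For Gaussian matrices this was soon confirmed. Chartrand and Staneva [4] showed that the coefficient of $K\log(N/K)$ is $O(p)$. Foucart *et al.* [5] showed that no matrix does better if all $K$-sparse signals are to be recovered.

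For Fourier matrices, as far as we know, the question has remained open. The dual certificate of [1] does not apply to (2), and a signal recovered by (1) need not be recovered by (2) [6]. The available guarantees for $0<p<1$ use restricted isometries. These are known to hold with order $K\log^2K\log N$ measurements [7], [8], recently reduced to order $K\log K\log(N/K)$ [9]. Neither bound becomes small with $p$, and for $K=N^{1/2}$, say, both are worse than the bound for (1). Recent results on random supports [10], [11] concern $p=1$, with $M$ proportional to $N$. For $p=0$ and prime $N$, any $2K$ frequencies suffice [12], but this algebraic fact gives no result for a fixed $p>0$.

In this paper we show that, in the model of Chartrand's experiments, the number of measurements needed by (2) has order $pK\log(N/K)$, for fixed $p$ and a wide range of sublinear $K$. We state the results first. We then prove an inverse theorem for Fourier sums, deduce exact reconstruction from it, and finish with the matching lower bound.

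## II. NUMBER OF MEASUREMENTS

Both entries and frequencies are indexed by $G=\mathbb Z/N\mathbb Z$, with no arithmetic assumption on $N$. Put $\chi_j(\omega)=e^{-2\pi\mathrm ij\omega/N}$ and $\hat h=\sum_jh_j\chi_j$. Let $\omega_1,\dots,\omega_M$ be independent and uniform in $G$, and set

$$(\Phi h)_i=M^{-1/2}\hat h(\omega_i),\qquad L=\log(N/K).$$

We write $h_S$ for the vector that agrees with $h$ on $S$ and vanishes elsewhere. "With high probability" means with probability tending to one as $N\to\infty$, with $p$ fixed.

*Theorem 1:* There is an absolute constant $C_0$ with the following property. Fix $p\in(0,1]$. Suppose that $K\to\infty$, $K\le N/\log N$, and

$$M\ge C_0\,pK\log(N/K).$$

Let $S$ be a uniformly random $K$-element subset of $G$, independent of the frequencies. Then with high probability, every $h\in\mathbb C^N$ satisfies

$$\|h_S\|_p^p\le\tfrac12\|h_{S^c}\|_p^p+C_0K^{1-p/2}\|\Phi h\|_2^p.\tag{3}$$

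In particular, every $x$ supported in $S$ is the unique minimizer of (2).

The last assertion follows from (3) in the usual way. If $\Phi h=0$ and $h\ne0$, then $h_{S^c}\neq0$ and $\|x+h\|_p^p\ge\|x\|_p^p+\frac12\|h_{S^c}\|_p^p$.

Stability also follows. Let $x$ be arbitrary, let $\|y-\Phi x\|_2\le\nu$, and let $u^*$ minimize $\|u\|_p$ subject to $\|y-\Phi u\|_2\le\nu$. Then $h=u^*-x$ satisfies $\|h_{S^c}\|_p^p\le\|h_S\|_p^p+2\|x_{S^c}\|_p^p$, so (3) gives

$$\|u^*-x\|_p^p\le6\|x_{S^c}\|_p^p+8C_0K^{1-p/2}\nu^p.$$

The support cannot be arbitrary. If $N=K^2$ and $S$ is the subgroup of order $K$, then order $K\log K$ random frequencies are needed just to make $\Phi$ injective on signals supported in $S$ [1].

*Theorem 2:* There is an absolute constant $c_0>0$ with the following property. Fix $p\in(0,1]$ and $\rho\in(0,1)$. Suppose that $\log N\le K\le N^{1-\rho}$ and

$$M\le c_0\,pK\log(N/K).$$

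Let $x$ have independent standard complex Gaussian entries on a given $K$-element set, and be zero elsewhere, independently of the frequencies. Then with high probability there is $u$ with $\Phi u=\Phi x$ and $\|u\|_p^p\le\frac12\|x\|_p^p$.

The lower bound of [5] produces some signal that is not recovered. Theorem 2 says that a typical one is not. Together, the two theorems show that (2) beats (1) by an arbitrarily large factor when $p$ is small.

*Corollary 3:* Fix $A>1$ and $p\in(0,1]$ with $p\le c_0/(2AC_0)$. Let $K$ and $x$ be as in Theorem 2, with a uniformly random support, and let $M=\lceil C_0pKL\rceil$. With high probability, (2) reconstructs $x$ from $M$ measurements, while (1) fails with $\lfloor AM\rfloor$ measurements.

*Proof:* For large $N$ we have $AM\le c_0KL$. Apply Theorem 1, and apply Theorem 2 with exponent $1$. $\square$

## III. SMALL VALUES OF SPARSE FOURIER SUMS

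After discretization, there are $e^{O(KL)}$ potential counterexamples $h$ to (3). A union bound with $M$ of order $pKL$ therefore needs $\hat h(\omega_i)$ to be small with probability at most $e^{-c/p}$. For Gaussian measurements such a bound is automatic. A sparse Fourier sum, however, can vanish on most of $G$.

We show that when a suitable version of this bound fails, the large entries of $h$ lie mostly in one of a few small sets. A random support meets none of these sets heavily. The statement is in the spirit of inverse Littlewood–Offord theory [13] and the container method [14], [15]. The proof uses Maurey's random sampling, as in [7], and an analogue of Stein's Gaussian integration by parts.

Let $\mu$ be the uniform probability measure on $G$, and $\mu_A$ the one on $A\subset G$. Integrals and norms of functions of $\omega$ refer to $\mu$. We write $F[j]=\int F\bar\chi_j$, so that $\sum_j|F[j]|^2=\|F\|_2^2$. Define

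$$\varphi(s)=\min(s^{3p/2},s^{p/2}),\qquad \operatorname{wt}(a)=\sum_j\varphi(|a_j|),\qquad\eta=\frac1{200},\qquad R=\frac{100}\eta.$$

An index $j$ is *large* for $a$ if $|a_j|\ge1/4$. In that case $\varphi(|a_j|)\ge1/8$.

### A. Sums of Bounded Weight

For even $N$, the sum $1+\chi_{N/2}$ vanishes on half of $G$. For this reason we work on cosets of a subgroup $QG=\{Q\omega:\omega\in G\}$, which has index at most $Q$.

*Lemma 4:* There are an absolute constant $\kappa\in(0,1)$ and an integer $Q=Q(p)\geq 1$ with the following property. If $\operatorname{wt}(a)\le R$ and $a$ has a large index, then at least a fraction $\kappa$ of the cosets $A$ of $QG$ satisfy

$$\mu_A\big(|\hat a|\le e^{-3/p}\big)\le e^{-\kappa/p}.$$

*Proof:* We use Nazarov's form of Turán's lemma [16]. If $T$ is a trigonometric polynomial on $\mathbb R/\mathbb Z$ with at most $m$ terms, and $E$ has measure $|E|>0$, then $\sup|T|\le(C/|E|)^{m}\sup_E|T|$, with $C$ absolute.

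First let $p\le p_0$, a small absolute constant, and put $\vartheta=e^{-1/(8p)}$. Let $a'$ keep the entries of $a$ of modulus at least $e^{-1/p}$. There are at most $m=\lceil e^{3/2}R\rceil$ of them, including a large one. Also $\|a-a'\|_2^2\le R\vartheta^4$, so

$$\mu(|\hat a-\hat a'|>\vartheta)\le R\vartheta^2.$$

By Dirichlet's theorem there is $1\le d\le\lceil1/\vartheta\rceil^m$ such that, for each $j\in\operatorname{supp}a'$, we have $dj\equiv k_j\pmod N$ with $|k_j|\le N\vartheta$. Put $Q=(\lceil1/\vartheta\rceil^m)!$, so that $QG\subset dG$.

Let $\mathcal U$ be the union of the cosets of $dG$ on which $\max|\hat a'|\ge1/6$. We have $|\hat a'|^2\le m\|a'\|_2^2$ everywhere, and $|\hat a'|^2\le\frac12\|a'\|_2^2$ off $\mathcal U$. Parseval's identity therefore gives $\mu(\mathcal U)\ge1/(2m)$.

On a coset $\omega+dG\subset\mathcal U$,

$$\hat a'(\omega+td)=T(t/N),\qquad T(s)=\sum_ja'_j\chi_j(\omega)e^{-2\pi\mathrm ik_js}.$$

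By Nazarov's inequality, $E=\{|T|\le2\vartheta\}$ has measure at most $C(12\vartheta)^{1/m}$. It has at most $4N\vartheta$ components, since $|T|^2-4\vartheta^2$ is nonzero and has degree at most $2N\vartheta$. Hence $E$ contains at most a fraction $|E|+4\vartheta$ of the points $t/N$. For small $p_0$ it follows that

$$\mu(\mathcal U\cap\{|\hat a|\le\vartheta\})\le C(12\vartheta)^{1/m}+4\vartheta+R\vartheta^2\le\frac{\vartheta^{1/(2m)}}{4m}.$$

By Markov's inequality, at least a fraction $1/(4m)$ of the cosets $A$ of $QG$ satisfy $\mu_A(|\hat a|\le\vartheta)\le\vartheta^{1/(2m)}$. Any $\kappa\le1/(16m)$ therefore works in this case.

For $p>p_0$ take $Q=1$. Now $\|a\|_{3/2}$ is bounded by an absolute constant, and so is $\|\hat a\|_3$, by the Hausdorff–Young inequality. Since $\|\hat a\|_2\ge1/4$, Hölder's inequality gives $\mu(|\hat a|>1/8)\ge c$ for an absolute $c>0$. Any $\kappa\le cp_0$ works in this case. $\square$

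Call $Z\subset G$ *thick* if $\mu_A(Z)>e^{-\kappa/(2p)}$ for more than a fraction $1-\kappa/2$ of the cosets $A$ of $QG$. If $Z$ is thick and $a$ is as in Lemma 4, then

$$\int_Z|\hat a|^2\ge\frac\kappa2\big(e^{-\kappa/(2p)}-e^{-\kappa/p}\big)e^{-6/p}\ge\frac{\kappa^2}8e^{-7/p}=:\beta.\tag{4}$$

### B. Sums of Large Weight

We need one fact about random polynomials.

*Lemma 5:* Given $r\ge1$, $\alpha\in(0,1)$, and $\delta>0$, there is $\tau_0>0$ with the following property. Let the variables $\xi_k$ be independent, each equal to $1/\alpha$ with probability $\alpha$ and to $0$ otherwise. Let $Y$ be a complex multilinear polynomial in them, of degree at most $r$. If $|\mathbb EY|\ge\delta$ and $\mathbb E|\partial Y/\partial\xi_k|^2\le\tau_0$ for all $k$, then $\mathbb P(|Y|\ge\delta/2)\ge9^{-r}/2$.

*Proof:* After rotating and taking the real part, we may assume that $Y$ is real. If $\operatorname{Var}Y\le\delta^2/8$, Chebyshev's inequality suffices. Otherwise each influence $\operatorname{Var}(\xi_k)\,\mathbb E|\partial Y/\partial\xi_k|^2$ is at most $\tau'\operatorname{Var}Y$, where $\tau'=8\tau_0/(\alpha\delta^2)$.

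Form $Y'$ by replacing the $\xi_k$ with independent Gaussians of the same mean and variance. The invariance principle [17, Th. 2.1] says that the distribution functions of $Y$ and $Y'$ differ uniformly by $O_{r,\alpha}(\tau'^{1/(8r)})$. We have $\mathbb EY'^2\ge\delta^2$, and $\mathbb EY'^4\le9^r(\mathbb EY'^2)^2$ by Gaussian hypercontractivity. The Paley–Zygmund inequality gives $\mathbb P(|Y'|>\delta/2)\ge\frac9{16}9^{-r}$. Now take $\tau_0$ small. $\square$

Write $\mathbb Z[\mathrm i]=\mathbb Z+\mathrm i\mathbb Z$. The number of vectors supported in a given set $X$, with entries in $\gamma\mathbb Z[\mathrm i]$ and weight at most $w$, is at most

$$e^w\Big(\sum_{z\in\gamma\mathbb Z[\mathrm i]}e^{-\varphi(|z|)}\Big)^{|X|}=e^{w+O_{p,\gamma}(|X|)}.\tag{5}$$

*Theorem 6:* There is an absolute constant $b$ such that the following holds with $\epsilon=e^{-b/p}$. For each $\gamma\in(0,1)$ there is $\Lambda=\Lambda(p,\gamma)$ such that, whenever $\Lambda\le n\le N$, there is a family $\mathcal P_n$ of subsets of $G$ with these properties:

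1. The family has at most $\Lambda^n(N/n)^{n/20}$ members, each of size at most $\Lambda n$.
2. Suppose that $a$ has entries in $\gamma\mathbb Z[\mathrm i]$, that $\operatorname{wt}(a)\le100n$, that $\hat a$ is real, and that $\{|\hat a|\le\epsilon\sqrt n\}$ is thick. Then some $P\in\mathcal P_n$ contains all but at most $n/100$ of the large indices of $a$.

It is essential that $b$ does not depend on $p$ or $\gamma$.

*Proof:* Put $B=R^{2/p}$ and $D=\lceil R/\varphi(\gamma)\rceil$. By the form of $\beta$ in (4), we can choose an absolute $b$ such that

$$\epsilon<\frac{\beta\sqrt{\eta/8}}{8BR}\quad\text{for all }p\in(0,1].\tag{6}$$

Implied constants below depend only on $p$ and $\gamma$, and $n$ is large in terms of them.

Let $a$ be as in property 2, and let $W=\operatorname{supp}a$. Then $|W|\le Dn$ and $a_{-j}=\bar a_j$. If $I\subset W$ and $\operatorname{wt}(a_I)\le R$, then

$$|I|\le D,\qquad\|a_I\|_\infty\le B,\qquad\|a_I\|_2^2\le B^2R.\tag{7}$$

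We will construct $P$ from a small fraction of the entries of $a$.

*Step 1: Removing heavy tails.* Let $X_0=\{j:|a_j|>B\}$, so that $|X_0|\le\eta n$. Select each pair $\{j,-j\}\subset W\setminus X_0$ independently with probability $\alpha_0=\eta/D$, and let $X_1$ be the union of the selected pairs. Put $c_j=0$ on $X_0$, and $c_j=a_j(1-\mathbf 1_{X_1}(j)/\alpha_0)$ elsewhere. Define the real functions

$$F=\hat a/\sqrt n,\qquad f=\hat c/\sqrt n,\qquad g=F-f.$$

Each $f(\omega)$ is a sum of $O(n)$ independent centered terms of size $O(n^{-1/2})$. Hoeffding's inequality gives $\mathbb E\int e^{\lambda f^2}\le2$ for some $\lambda=\lambda(p,\gamma)>0$. By Markov's inequality we may fix an outcome with

$$|X_1|\le2\eta n,\qquad\int e^{\lambda f^2}\le6.$$

In particular, $\|f^k\|_2^2\le6\,k!/\lambda^k$. The function $g$ is determined by $X_0$, $X_1$, and the entries of $a$ on these sets.

*Step 2: A test function.* Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=2\sin^2(s/\epsilon)/(s/\epsilon)^2$. Then $|\Psi|\le\pi\epsilon$, $\Psi'\ge0$, and $\Psi'\ge1$ on $[-\epsilon,\epsilon]$. Since $\Psi'/2$ is the Fourier transform of a probability measure on $[-2/\epsilon,2/\epsilon]$, we also have $|\Psi^{(k)}|\le2(2/\epsilon)^{k-1}$ for $k\geq1$. Put

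$$w_k=\frac{\Psi^{(k)}(g)}{k!},\qquad U=\sum_{k=0}^rw_kf^k,\qquad V=\sum_{k=1}^rkw_kf^{k-1}.$$

By Taylor's theorem and the bounds on $\|f^k\|_2$, we can choose $r=r(p,\gamma)$ so that

$$\|U-\Psi(F)\|_2,\ \|V-\Psi'(F)\|_2\le\delta:=\min\Big(\frac\epsilon2,\frac\beta{6D^2B^2}\Big).\tag{8}$$

In particular, $\|U\|_2\le4\epsilon$.

*Step 3: Predicting indices from a sample.* Choose an integer $m$ with $(1-9^{-r}/4)^m\le\eta/(4D^2)$, and put $\alpha=\eta/(4mrD)$. Let $\tau_0$ and the independent variables $\xi_{l,j}$, for $1\le l\le r$ and $j\in W$, be as in Lemma 5. Define

$$f_l=\frac1{\sqrt n}\sum_{j\in W}\xi_{l,j}c_j\chi_j,\qquad H=\sum_{k=0}^rw_kf_1\cdots f_k,\qquad H_l=\sum_{k=l}^rw_k\prod_{l'\le k,\ l'\ne l}f_{l'}.$$

As in Step 1, every fixed moment of $f_l(\omega)-f(\omega)$ is $O(1)$. Hence $\mathbb E\|H\|_2^2$ and $\mathbb E\|H_l\|_2^2$ are $O(1)$.

Put $\tau=\tau_0\alpha_0^2/(4B^2)$. Let $\Gamma$ consist of $0$ and all $\pm d$ such that $\mathbb E|H_l[d]|^2\ge\tau$ for some $l$. By Parseval's identity, $|\Gamma|=O(1)$.

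Form a graph on $W$ by joining $j$ and $j'$ when $j-j'\in\Gamma$. Call a component $I$ *light* if $\operatorname{wt}(a_I)\le R$ and $I\cap X_1=\emptyset$. On a light component, $c=a$. Write $\hat a_I$ for the transform of $a_I$. Call an index $j$ of a light component $I$ *regular* if

$$\big|\sqrt n\,U[j]-(V\hat a_I)[j]\big|\le2\delta,\tag{9}$$

and *irregular* otherwise. We claim that

$$\mathbb P\big(\sqrt n\,|H[j]|\ge\delta/2\big)\ge9^{-r}/4\quad\text{for every irregular }j.\tag{10}$$

To prove this, let $H^I$ and $H_l^I$ be obtained from $H$ and $H_l$ by setting to zero all variables $\xi_{l',j'}$ with $j'\in I$. Put $Y=\sqrt n\,H^I[j]$. By independence,

$$\mathbb EH^I=\sum_kw_k\big(f-\hat a_I/\sqrt n\big)^k.$$

Since $\|\hat a_I\|_\infty\le DB$, expanding the powers gives

$$\mathbb EY=\sqrt n\,U[j]-(V\hat a_I)[j]+O(n^{-1/2}).$$

Thus $|\mathbb EY|\ge\delta$.

For $j'\in W\setminus I$ we have $\partial Y/\partial\xi_{l,j'}=c_{j'}H_l^I[j-j']$, and $j-j'\notin\Gamma$. Deleting $I$ changes each $f_l$ uniformly by $O(n^{-1/2})$, so $\mathbb E\|H_l^I-H_l\|_2^2=O(1/n)$. Therefore

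$$\mathbb E|\partial Y/\partial\xi_{l,j'}|^2\le(B/\alpha_0)^2\big(2\tau+O(1/n)\big)\le\tau_0.$$

Lemma 5 now applies to $Y$. Independently of $Y$, the deleted variables all vanish with probability at least $1-rD\alpha\ge1/2$, and in that case $H=H^I$. This proves (10).

*Step 4: The set $P$.* Take $m$ independent copies of $H$. Let $P_0$ be the set of $j\in G$ with $\sqrt n\,|H[j]|\ge\delta/2$ in some copy. Let $X_2$ be the set of $j$ with some $\xi_{l,j}\ne0$ in some copy.

We have $\mathbb E|X_2|\le\eta n/4$, and $\mathbb E|P_0|=O(n)$ by Parseval's identity. By (10), the expected number of irregular indices outside $P_0$ is at most $\eta n/(4D)$. By Markov's inequality we may fix an outcome in which $|X_2|\le\eta n$, $|P_0|=O(n)$, and at most $\eta n/D$ irregular indices lie outside $P_0$.

Among the vertices of components of weight greater than $R$, choose a maximal set $X_3$ with pairwise graph distances greater than $2D$. The balls of radius $D$ about its points are disjoint. Each ball is a whole component or has more than $D$ vertices, so each has weight greater than $R$. Hence $|X_3|\le\eta n$. Put

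$$P=(P_0\cup X_1\cup X_3)+\underbrace{\Gamma+\dots+\Gamma}_{2D}.$$

Then $|P|=O(n)$, and $P$ contains every component that is not light or that meets $P_0$.

The set $X=X_0\cup X_1\cup X_2\cup X_3\cup\Gamma$ has at most $n/20$ elements. The set $P$ is determined by $X$, by $a_X$, and by $O(1)$ bits for each $j\in X$. These bits record which of the five sets contain $j$, and which $\xi_{l,j}$ are nonzero in each copy. There are at most $(20eN/n)^{n/20}$ choices of $X$. By (5), the family $\mathcal P_n$ of all sets $P$ arising in this way has property 1.

*Step 5: Few large indices lie outside $P$.* Suppose that more than $n/100=2\eta n$ do. They lie in light components disjoint from $P_0$. At most $\eta n/D$ such components contain an irregular index, and these have at most $\eta n$ vertices in total. A light component has at most $8R$ large indices. So there are $J\ge\eta n/(8R)$ light components that have a large index and only regular indices.

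For each such component $I$, multiply the expression inside the absolute value in (9) by $\bar a_j$, and sum over $j\in I$. Using (7), (8), and then (4) with $Z=\{|F|\le\epsilon\}$, we obtain

$$\sqrt n\,\operatorname{Re}\int U\,\overline{\hat a_I}\ \ge\ \int\Psi'(F)|\hat a_I|^2-3\delta D^2B^2\ \ge\ \frac\beta2.$$

The functions $\hat a_I$ are orthogonal. Summing over the $J$ components and applying the Cauchy–Schwarz inequality gives

$$J\beta/2\le\sqrt n\cdot4\epsilon\cdot B\sqrt{JR}.$$

Since $J\ge\eta n/(8R)$, this contradicts (6). $\square$

## IV. EXACT RECONSTRUCTION

This section proves Theorem 1. We begin by fixing constants.

Choose an absolute $\kappa_1\le\kappa/16$ such that an $M$-element set has at most $e^{\kappa^2M/32}$ subsets of size at most $2\kappa_1M$. Put $\epsilon_1=\kappa_1\epsilon/22$. Choose an absolute $b_1$ such that $\gamma=e^{-b_1/p}$ satisfies

$$\gamma\le\tfrac14,\qquad7(2\gamma)^{1/4}\le\epsilon_1,\qquad\gamma\le\epsilon_1\sqrt p$$

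for all $p\in(0,1]$. Put $D_1=48/\varphi(\gamma)=48e^{3b_1/2}$, which is absolute. Finally, choose an absolute $C_0$ such that, for all $p\in(0,1]$,

$$C_0\ge128D_1/\kappa^2,\qquad C_0\ge(24e^{b_1})^2,\qquad(4/C_0)^{2/p}\le\kappa_1\epsilon^2/4.$$

Let $n_0=\lceil K/\log^4K\rceil$. Since $L\ge\log\log N$, we have $\log(N/n)\le5L$ for all $n\ge n_0$.

### A. Four Events of High Probability

**(E1)** *Every $h$ and every $T$ with $|T|\le n_0$ satisfy $\|h_T\|_1\le\frac1{50}\|h\|_1+2\sqrt{n_0}\,\|\Phi h\|_2$.*

This holds if the restricted isometry constant of $\Phi$ satisfies $\delta_{2n_0}\le1/100$ [18, Th. 6.13]. By [7] and [8, Th. 2.3], $\delta_s\le1/100$ with high probability once $M\ge Cs\log^2(2s)\log(2N)$. For $s=2n_0$ the right side is $o(KL)$, because $\log N=L+\log K\le2L\log K$.

**(E2)** *For $n_0\le n\le K$, every $P\in\mathcal P_n$ satisfies $|P\cap S|<n/3$.* Here $\mathcal P_n$ is given by Theorem 6, with $\gamma/2$ in place of $\gamma$.

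For one set $P$, the failure probability is at most $(3e\Lambda K/N)^{n/3}$. The total failure probability is therefore at most

$$\sum_{n\ge n_0}e^{O_p(n)+nL/4-nL/3}\to0.$$

**(E3)** *Let $n\le K$, and let $a$ have entries in $\gamma\mathbb Z[\mathrm i]$ and weight at most $48n$. If $Z=\{|\hat a|\le\epsilon\sqrt n\}$ contains $\omega_i$ for all but at most $2\kappa_1M$ values of $i$, then $Z$ is thick.*

Condition on the coset of $QG$ containing each $\omega_i$. With high probability, every coset receives at least half its expected number of samples. If $Z$ is not thick, at least $\kappa M/4$ samples then lie in cosets $A$ with $\mu_A(Z)\le e^{-\kappa/(2p)}$. The conditional probability that all but at most $2\kappa_1M\le\kappa M/8$ of these fall in $Z$ is at most

$$e^{\kappa^2M/32}\,e^{-\kappa^2M/(16p)}\le e^{-\kappa^2M/(32p)}\le e^{-4D_1KL}.$$

Each $a$ has at most $D_1K$ nonzero entries. By (5), there are at most $e^{3D_1KL}$ pairs $(n,a)$ for large $N$. A union bound proves (E3).

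**(E4)** *If $\|v\|_2\le1$ and $\|v\|_1\le\sqrt{M/L}$, then $|\hat v(\omega_i)|\le11/\kappa_1$ for all but at most $\kappa_1M$ values of $i$.*

Let $Y_j=M^{-1}\sum_i\varepsilon_i\chi_j(\omega_i)$, with independent random signs $\varepsilon_i$. Hoeffding's inequality gives $\mathbb P(|Y_j|>s)\le4e^{-Ms^2/4}$. With $\lambda=2\sqrt{L/M}$, it follows that

$$\mathbb E\sup_v\Big|\sum_jv_jY_j\Big|\le\lambda\sqrt{M/L}+\Big(\sum_j\mathbb E(|Y_j|-\lambda)_+^2\Big)^{1/2}\le2+4\sqrt{K/M}=2+o(1).$$

Apply symmetrization and the contraction principle separately to the real and imaginary parts of $\hat v$. This gives $\mathbb E\sup_vM^{-1}\sum_i|\hat v(\omega_i)|\le10+o(1)$. By the bounded differences inequality, with high probability

$$\sup_vM^{-1}\sum_i\min\big(|\hat v(\omega_i)|,M^{1/4}\big)\le11.$$

Markov's inequality now gives (E4).

### B. Completion of the Proof

*Proof of Theorem 1:* Assume (E1)–(E4), with $N$ large, and suppose that $h$ violates (3). Scale $h$ so that $\|h_S\|_p^p=K$. Then

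$$\|h\|_p^p<3K,\qquad\|\Phi h\|_2<C_0^{-1/p}\sqrt K,\qquad\|h\|_1\ge K,$$

the last by Hölder's inequality.

Let $T$ index the $n_0$ largest entries of $h$. Since $n_0=o(K)$, (E1) gives $\|h_T\|_1\le\|h\|_1/24$. Passing from $|h_j|$ to $|h_j|^p$ multiplies the nonzero entries on $T$ by factors no larger than those off $T$. Hence $\|h_T\|_p^p\le\|h\|_p^p/24<K/8$.

We next choose a scale. Let $n(t)=\#\{j\in S:|h_j|^p\ge t\}$. Direct integration gives

$$\int_0^\infty n(t)\,dt=K,\qquad\int_0^\infty\operatorname{wt}(h/t^{1/p})\,dt=4\|h\|_p^p<12K.$$

We bound the contributions of three sets to the first integral:

- The set where $\operatorname{wt}(h/t^{1/p})>48n(t)$ contributes at most $K/4$.
- The set where $n(t)t^2<K/16$ contributes at most $\int_0^\infty\min(K,K/(16t^2))\,dt=K/2$.
- The set where $n(t)<n_0$ contributes at most $\|h_T\|_p^p<K/8$.

So some $t$ lies in none of them. Put $n=n(t)$ and $z=h/t^{1/p}$. Then $n_0\le n\le K$ and $t\ge\frac14\sqrt{K/n}$, and therefore

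$$\operatorname{wt}(z)\le48n,\qquad\|z\|_p^p\le12\sqrt{nK},\qquad\|\Phi z\|_2^2\le(4/C_0)^{2/p}n\le\kappa_1\epsilon^2n/4.\tag{11}$$

Round the real and imaginary parts of each entry of $z$ toward zero, to multiples of $\gamma$. Call the result $a$, and put $v=z-a$. Then $\operatorname{wt}(a)\le48n$ and $|v_j|\le\min(|z_j|,2\gamma)$. Consequently

$$\|v\|_2^2\le48(2\gamma)^{1/2}n\le\epsilon_1^2n,$$

$$\|v\|_1\le(2\gamma)^{1-p}\|z\|_p^p\le24e^{b_1}\gamma\sqrt{nK}\le\epsilon_1\sqrt{nM/L}.$$

By (E4), $|\hat v(\omega_i)|\le\epsilon\sqrt n/2$ with at most $\kappa_1M$ exceptions. By (11), the same holds for $\hat z$. So (E3) shows that $\{|\hat a|\le\epsilon\sqrt n\}$ is thick.

Write $a=a'+\mathrm ia''$, where

$$a'_j=\frac{a_j+\bar a_{-j}}2,\qquad a''_j=\frac{a_j-\bar a_{-j}}{2\mathrm i}.$$

Their transforms are $\operatorname{Re}\hat a$ and $\operatorname{Im}\hat a$. Their entries lie in $\frac\gamma2\mathbb Z[\mathrm i]$, and their weights are at most $96n$. A superset of a thick set is thick, so Theorem 6 applies to both.

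At least $n$ indices $j\in S$ satisfy $|a_j|\ge1-2\gamma\ge1/2$. Hence one of $a'$ and $a''$ has at least $n/2$ large indices in $S$. Some $P\in\mathcal P_n$ then satisfies $|P\cap S|\ge n/2-n/100$, which contradicts (E2). $\square$

## V. FAILURE WITH FEWER MEASUREMENTS

We build a competitor in stages. Each stage adds about $M/L$ entries and shrinks the residual by a fixed factor. The $\ell^p$ costs form a geometric series, whose sum supplies the factor $1/p$. For Gaussian matrices, representations of small $\ell^p$ norm were studied in [19].

The difficulty is that every stage reuses the same frequencies. We choose the entries at random, in a way that depends only weakly on any one frequency. This device comes from differential privacy and adaptive data analysis [20], [21].

*Proof of Theorem 2:* Removing measurements enlarges the feasible set, so we may take $M=\lfloor c_0pKL\rfloor$, with $c_0\le1/40$. Scale $x$ so that $\mathbb E|x_j|^2=1/K$ on its support. A complex Gaussian $\zeta$ with $\mathbb E|\zeta|^2=1$ has $\mathbb E|\zeta|^p>0.88$. So with high probability $\|x\|_p^p\ge0.8K^{1-p/2}$.

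On $\mathbb C^M$ we use the norms

$$|y|_2=\Big(\frac1M\sum_i|y_i|^2\Big)^{1/2},\qquad|y|_*=\inf\Big\{t>0:\frac1M\sum_ie^{|y_i|^2/t^2}\le2\Big\}.$$

Jensen's inequality gives $|y|_2^2\le(\log2)|y|_*^2$.

Each $\hat x(\omega)$ is a complex Gaussian of variance one, so $\mathbb Ee^{|\hat x(\omega)|^2/4}=4/3$. For two values with correlation $\varrho$, the product of these exponentials has mean $16/(9-|\varrho|^2)$. At two independent frequencies, $\mathbb E|\varrho|^2=1/K$. Chebyshev's inequality therefore gives $|(\hat x(\omega_i))_i|_*\le2$ with high probability.

*Step 1: The construction.* Put

$$\theta^2=\frac L{40M},\qquad A=L^{1/10},\qquad s=\lceil C_1/\theta^2\rceil,\qquad\sigma_k=2(0.9)^k,\qquad\psi(t)=\frac1{1+e^{L/10-t}},$$

where $C_1$ is a large absolute constant. Since $K\ge\log N$, we have $\theta A^2\to0$. We stop at the first $k_*$ with $\sigma_{k_*}\le L^{-2/p}$, so that $k_*=O_p(\log L)$.

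Let $r_0=\hat x$. At stage $k$, let $\phi_i$ be the projection of $r_k(\omega_i)/\sigma_k$ onto the closed disc of radius $A$. For each of the $2N$ functions $g=\pm\chi_j$, define

$$H(g)=\theta\sum_i\operatorname{Re}\big(\bar\phi_ig(\omega_i)\big),\qquad\pi(g)=\frac{\psi(H(g))}Z,\qquad Z=\sum_g\psi(H(g)).$$

Since $H(-g)=-H(g)$, we have $Z\ge N\psi(0)\ge Ne^{-L/10}/2$.

Let $m_i=\sum_g\pi(g)g(\omega_i)$. Draw $g_1,\dots,g_s$ independently from $\pi$, and put

$$\nu_i=\frac2{\theta s}\sum_{l=1}^s\big(g_l(\omega_i)-m_i\big).$$

For large $C_1$, Hoeffding's inequality gives $\mathbb Ee^{64|\nu_i|^2}\le3/2$. Hence $|\nu|_*\le1/8$ with probability at least $1/2$. We condition the draws of this stage on that event, and set

$$r_{k+1}=r_k-\frac{2\sigma_k}{\theta s}\sum_{l=1}^sg_l.$$

*Step 2: The mean of a draw.* Let $H^i$ be $H$ with its $i$th term $\Delta_i$ removed. We have $|\Delta_i|\le\theta A$ and

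$$\Delta_i\,g(\omega_i)=\tfrac\theta2\big(\phi_i+\bar\phi_ig(\omega_i)^2\big).$$

Also $\psi'=\psi(1-\psi)$ and $|\psi''|\le\psi$. Expanding $\psi(H)$ about $H^i$ gives

$$\frac2\theta m_i=q\phi_i+e_i+O(\theta A^2),\qquad q=\sum_g\pi(g)\big(1-\psi(H(g))\big),\tag{12}$$

where

$$e_i=\frac2{\theta Z}\sum_g\psi(H^i(g))\,g(\omega_i)+\frac{\bar\phi_i}Z\sum_g\psi'(H^i(g))\,g(\omega_i)^2.$$

Note that $|\theta e_i|=O(1)$ always.

To bound $e_i$, consider a modified process. At every stage it draws from $\pi^i\propto\psi(H^i)$, without conditioning. Write $\mathbb E^i$ for expectation in this process. There the draws and the functions $H^i$ are independent of $\omega_i$. The map $\omega\mapsto2\omega$ is at most two-to-one, so by Parseval's identity both sums in $e_i$ have second moment $O(N)$. Hence

$$\mathbb E^i|\theta e_i|^2=O(e^{L/5}/N).$$

The density $\mathcal R$ of the true process with respect to the modified one is at most $2^{k_*}$ times a product of $sk_*$ ratios $\pi(g_l)/\pi^i(g_l)$. In the modified process each ratio has conditional mean one and lies between $e^{-2\theta A}$ and $e^{2\theta A}$. With $t=10/\rho$, this gives

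$$\mathbb E^i\mathcal R^t\le2^{tk_*}\big(1+O_t(\theta^2A^2)\big)^{sk_*}=e^{o(L)}.$$

We have $N^{1/t}\le e^{L/10}$ and $\theta^{-2}\le K$. By Hölder's inequality and the bound $|\theta e_i|=O(1)$, the true process satisfies

$$\mathbb E|e_i|^2\le Ke^{o(L)}\big(e^{L/5}/N\big)^{1-1/t}\le e^{-L/2}.$$

Thus, with high probability, $|e|_2\le e^{-L/8}$ at every stage. We assume this from now on.

*Step 3: The residual shrinks.* We prove by induction that, for $k\le k_*$,

$$\big(r_k(\omega_i)/\sigma_k\big)_i=y+y',\qquad|y|_*\le1,\qquad|y'|_2\le\varepsilon_k:=4^ke^{-A}.\tag{13}$$

This holds for $k=0$, and $\varepsilon_{k_*}=o(1)$.

Suppose (13) holds at stage $k<k_*$. Projection onto the disc is $1$-Lipschitz, and it moves $y$ by at most $(2A^2e^{-A^2})^{1/2}\le e^{-2A}$ in $|\cdot|_2$. So $|\phi-y|_2\le\varepsilon_k+e^{-2A}$, and $|\phi|_2\le1$. By (12),

$$\sum_g\pi(g)H(g)=\theta\sum_i\operatorname{Re}(\bar\phi_im_i)\le M\theta^2=\frac L{40}.$$

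Pairing $g$ with $-g$ shows that the left side is at least $\frac L{20}\pi(H>L/10)$. Hence $\pi(H\le L/10)\ge1/2$, and so $1/4\le q\le1$.

On the sampled frequencies, (12) now gives

$$\frac{r_{k+1}}{\sigma_k}=\big[(1-q)y-\nu+O(\theta A^2)\big]+\big[y'-q(\phi-y)-e\big].$$

The first bracket has $|\cdot|_*$ norm at most $\frac34+\frac18+o(1)\le0.9$. The second has $|\cdot|_2$ norm at most $3\varepsilon_k$. Dividing by $0.9$ proves (13) for $k+1$.

*Step 4: The cost.* We have $r_{k_*}=\hat x-\hat z$, where $z$ collects all the draws. By the triangle inequality for $\|\cdot\|_p^p$,

$$\|z\|_p^p\le\sum_{k\ge0}s\Big(\frac{2\sigma_k}{\theta s}\Big)^p\le\frac Cp\,\theta^{p-2}\le\frac Cp(40c_0pK)^{1-p/2}\le\frac14K^{1-p/2}.$$

The last inequality holds for a small absolute $c_0$, since $p^{-p/2}\le2$.

It remains to fit the final residual, which by (13) has $|\cdot|_2$ norm at most $L^{-2/p}$. Let $\hat z'$ equal $r_{k_*}$ on the sampled frequencies and $0$ elsewhere. By Parseval's identity,

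$$\|z'\|_1\le\sqrt N\,\|z'\|_2\le\sqrt M\,L^{-2/p}.$$

Carathéodory's theorem in $\mathbb R^{2M}$ gives $z''$ with $\Phi z''=\Phi z'$, with $\|z''\|_1\le\|z'\|_1$, and with at most $2M+1$ nonzero entries. By Hölder's inequality,

$$\|z''\|_p^p\le3M^{1-p/2}L^{-2}=o(K^{1-p/2}).$$

Thus $u=z+z''$ satisfies $\Phi u=\Phi x$ and $\|u\|_p^p\le0.4K^{1-p/2}\le\frac12\|x\|_p^p$. $\square$

## VI. CONCLUSIONS

For random Fourier frequencies, a random support, Gaussian amplitudes, and $\log N\le K\le N^{1-\rho}$, the number of measurements needed by $\ell^p$ minimization has order $pK\log(N/K)$. The constants do not depend on $p$. The saving suggested in [3] is therefore real in the setting where it was first observed, and it grows without bound as $p$ decreases.

The results are asymptotic for each fixed $p$, and the constants are far from optimal. In particular, they do not establish the gain reported in [3] for $p$ just below $1$. They also concern global minimizers. How much of the saving an efficient local method can attain is a separate question.

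## REFERENCES

[1] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, pp. 489–509, 2006.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1289–1306, 2006.

[3] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, vol. 14, pp. 707–710, 2007.

[4] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, art. 035020, 2008.

[5] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

[6] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," arXiv:1011.5936, 2010.

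[7] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768, 2015.

[8] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, pp. 231–269, 2021.

[9] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[11] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[12] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, pp. 121–127, 2005.

[13] T. Tao and V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Ann. Math.*, vol. 169, pp. 595–632, 2009.

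[14] J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *J. Amer. Math. Soc.*, vol. 28, pp. 669–709, 2015.

[15] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, vol. 201, pp. 925–992, 2015.

[16] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

[17] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. Math.*, vol. 171, pp. 295–341, 2010.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.

[19] R. Saab and Ö. Yılmaz, "Sparse recovery by non-convex optimization: Instance optimality," *Appl. Comput. Harmon. Anal.*, vol. 29, pp. 30–48, 2010.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. 48th IEEE Symp. Foundations of Computer Science*, 2007, pp. 94–103.

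[21] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. 47th ACM Symp. Theory of Computing*, 2015, pp. 117–126.
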